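# A rank dichotomy for dequantizing groups of quantum gates on separately stored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum-inspired algorithms replace quantum states by length-square samples, and they succeed on matrices close to low rank. We determine which groups of full-rank gates can be dequantized when each input may be preprocessed on its own. Fix a closed group $G\le \mathrm U(N)$, and let $r$ be the largest rank of a simple factor of its Lie algebra, with $r=0$ if there is none. Suppose that separate parties hold unit vectors $u,v$ and gates $g_1,\dots,g_T\in G$, where $T=\lceil\log N\rceil$. We prove that estimating $u^\dagger g_T\cdots g_1v$ to error $1/3$ takes between $\Omega(r/\log N)$ and $O((r+1)\log^3N)$ bits of classical communication, while $O(\log^2N)$ qubits suffice. The quantum advantage for this task is therefore superpolynomial exactly when $r$ is superpolylogarithmic. No finite group, however large, gives such an advantage.

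The upper bound is length-square sampling in a redundant coordinate system determined by $G$. For polylogarithmic $r$, it runs in polylogarithmic time on precomputed tables of quasi-polynomial size. It also tolerates perturbations of bounded Frobenius norm, which gives matrix functions and singular value transformation in the same model. The proof uses the classification of finite simple groups to show that every finite subgroup of $\mathrm U(N)$ has an orbit of at most $2^{O(\log^2N)}$ lines.

## 1 Introduction

**Motivation.** Building on Tang's algorithm [Tan19], Chia, Gilyén, Li, Lin, Tang, and Wang [CGL+20] developed a classical arithmetic for nearly low-rank matrices. Each input is stored so that its entries can be sampled in proportion to their squared magnitudes. Sums, products and matrix functions can then be approximated in time independent of the dimension. Their broader aim was to locate the boundary of such methods, and so to learn where an exponential quantum speedup might remain.

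Two things make this boundary hard to locate. First, low rank is not necessary: permutation matrices and Clifford circuits have full rank and are classically tractable. Second, a lower bound in the sample and query model excludes only one way of storing a vector, and another classical representation might succeed.

We therefore ask which families of operators, closed under multiplication, admit *any* classical representation in which separately stored inputs can be combined at polylogarithmic cost. We answer this for all closed groups of unitaries.

**Main results.** The *simple rank* $r(G)$ of a closed group $G\le\mathrm U(N)$ is the largest rank of a simple ideal of its Lie algebra. It does not measure the size of $G$. For example, permutation matrices with arbitrary phases have simple rank zero, although each carries $\Omega(N\log N)$ bits of data.

**Main theorem** (informal; see Theorems 3.2 and 3.3). *Fix a closed group $G\le \mathrm U(N)$ and let $r=r(G)$. Let unit vectors $u,v$ and gates $g_1,\dots,g_T\in G$ be preprocessed separately.*

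1. *Length-square sampling estimates $u^\dagger g_T\cdots g_1v$ to error $\epsilon$ with $O(T/\epsilon^2)$ operations on words of $w=O((r+1)\log N\log(NT/\epsilon))$ bits, using tables of size $2^{O(w)}$.*
2. *With any classical representation, even an interactive one, error $1/3$ requires $\Omega\big((r/\log N)^{T/(T+2)}\big)$ bits to be read or communicated.*

At $T=\lceil\log N\rceil$ and $\epsilon=1/3$, the bounds agree up to a factor $O(\log^4N)$. In this regime length-square sampling is nearly optimal among all classical methods, for every group. We also obtain the following in the same model.

- Low-rank corrections (Section 3.2): each gate may be perturbed by a matrix of Frobenius norm at most $F$, provided it remains a contraction. The algorithm then uses $\mathrm{poly}(T,F,1/\epsilon)$ operations.
- Hamiltonian simulation and matrix functions (Section 4.1): we estimate matrix elements of Lipschitz functions of a sum of bounded Hermitian terms, each of which has small Frobenius norm or generates a subgroup of $G$. The inputs of [CGL+20, Theorem 3.3] correspond to the group of scalars.
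- Singular value transformation (Section 4.2): we estimate matrix elements of bounded polynomial transforms when the block-encoding and its reflection are built from such perturbed gates.
- Structured learning models (Section 4.3): the dichotomy applies to data-controlled gates, equivariant gates, and groups generated by a dynamical Lie algebra.

These results concern communication, and running time after preprocessing. The group is fixed before the data arrive. The tables are much larger than those of [CGL+20], and we do not bound the time needed to construct them. In particular, we do not claim an efficient simulation of circuits from their gate descriptions.

**Techniques.** Length-square sampling handles products of permutations with phases at no cost in variance. Every group acts in this way on any orbit of lines, so we store a vector by its inner products with the points of an orbit. The difficulty is to find an orbit whose points have short names. For the connected part of $G$ we use a highest-weight line, whose orbit has dimension $O(r\log N)$. For the finite part we prove that some orbit has only $2^{O(\log^2N)}$ lines. Thus every finite group of $n$-qubit gates has an analogue of the stabilizer states, with labels of $O(n^2)$ bits.

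For the lower bound, we prove that following a vector through logarithmically many separately held orthogonal $m\times m$ matrices costs $\Omega(m)$ bits. We then embed this problem, with $m=\Omega(r/\log N)$, into an arbitrary group of simple rank $r$.

**Prior work.** Bakshi and Tang [BT24] improved the low-rank framework to quartic dependence on the Frobenius norm. Chakrabarti, Herman, Kim, and Ozgul [CHKO26] proved this essentially optimal. Grønlund and Larsen [GL24] gave an exponential separation for sparse linear systems, and Mande and Shao [MS25] derived quantum-inspired lower bounds from communication complexity. These lower bounds concern particular hard families.

Our estimator is the inner product estimator of Van den Nest [Van11] and Tang [Tan19]. Van den Nest and Stahlke [Sta14] apply such estimators to sparse and low-interference gates. The Gottesman–Knill theorem [Got98] and the simulation of coherent states for small Lie algebras [SBOK06] follow a point along an orbit for particular groups. Our contribution here is a suitable orbit for every compact group. The finite case uses the structure theory employed by Weisfeiler [Wei84] and Collins [Col08] to sharpen Jordan's theorem. Green [Gre20] used that theory to bound matrix coefficients. We have not seen the orbit bound stated before.

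Our lower bound develops the spherical-harmonic method of Klartag and Regev [KR11]. They proved an $\Omega(m^{1/3})$ bound for a single orthogonal gate, even when one party holds both vectors. Related mixing arguments appear in [EKLM24, AGL23], and the Gaussian comparison we use goes back to Marcus and Pisier [MP81]. Nearly maximal communication separations for other problems follow from lifting Forrelation [BS21].

**Open questions.**

- Can the tables have polynomial size for every finite group?
- Is there a finite group for which $\Omega(\log^2N)$ bits per gate are necessary?
- What replaces simple rank for gate sets that are not closed under multiplication, when only short products are allowed?

**Organization.** Section 2 defines the models. Section 3 states the theorems and gives the algorithms, which Section 4 applies. Section 5 constructs the coordinates, and Section 6 proves the lower bound. Appendix A treats finite groups.

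## 2 Preliminaries

Logarithms have base two, $N\ge2$, and $\epsilon,\delta\in(0,1/2]$. All implicit constants are absolute.

### 2.1 Linear algebra and compact groups

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A unitary is *monomial* if it is a permutation matrix times a diagonal unitary. The distance between the lines spanned by unit vectors $x,y$ is $\min_{|\omega|=1}\|x-\omega y\|$. A *$\delta$-net* of a metric space is a subset within distance $\delta$ of every point.

**Definition 2.1** (Simple rank). The Lie algebra $\mathfrak g$ of a closed group $G\le\mathrm U(N)$ is the direct sum of its center and its simple ideals. We let $r(G)$ be the largest rank of a simple ideal, or zero if there is none.

We have $r(G)<N$, and restricting to an invariant subspace does not increase $r(G)$.

We use standard representation theory [FH91]. By Weyl's formula, the irreducible representation of a connected compact semisimple group with highest weight $\lambda$ has dimension
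$$\prod_{\alpha>0}\Big(1+\frac{\langle\lambda,\alpha^\vee\rangle}{\operatorname{ht}(\alpha^\vee)}\Big).\tag{1}$$
The numerators are nonnegative integers. Each height is less than the Coxeter number of the corresponding simple factor, which is at most four times its rank. The orbit of the highest-weight line has real dimension twice the number of nonzero numerators.

### 2.2 Access models

**Problem 2.2** (Amplitude estimation over $G$). Given unit vectors $u,v\in\mathbb C^N$ and $g_1,\dots,g_T\in G$, estimate $u^\dagger g_T\cdots g_1v$ to additive error $\epsilon$ with probability at least $2/3$.

The group and the parameters are known in advance. In the *table model*, each input is converted into a table of $w$-bit words without knowledge of the other inputs. We count the table reads and arithmetic operations performed afterward.

In the *communication model*, each input belongs to a different party. The parties share randomness and write messages, which are measurable functions of what they know, on a common blackboard. The blackboard and the shared randomness determine the output. The cost is the worst-case number of bits written. An algorithm making $q$ table reads gives a protocol of cost $O(qw)$.

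For comparison, the parties can run a Hadamard test by passing $\lceil\log N\rceil+1$ qubits from one to the next. This solves Problem 2.2 with $O(T\log N/\epsilon^2)$ qubits of communication for every $G$.

## 3 Main results and technical tools

### 3.1 Main results

From now on, $G\le \mathrm U(N)$ is closed and $r=r(G)$.

**Theorem 3.1** (Monomial dilation). *For every $\delta$ there is an isometry $V:\mathbb C^N\to\mathbb C^M$ with*
$$\log M=O\big(\log^2N+r\log N\log(N/\delta)\big)$$
*such that each $g\in G$ has a monomial unitary $P_g$ with $\|P_gV-Vg\|\le\delta$. If $r=0$, one can have $P_gV=Vg$ exactly, with $\log M=O(\log^2N)$.*

Section 5 contains the proof.

**Theorem 3.2** (Sampling algorithm). *In the table model, Problem 2.2 can be solved with $O(T/\epsilon^2)$ operations on words of*
$$w=O\big((r+1)\log N\log(NT/\epsilon)\big)$$
*bits, using tables of size $2^{O(w)}$. The same tables serve for any product of at most $T$ stored gates between any two stored vectors.*

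**Theorem 3.3** (Lower bound). *There are constants $C,c>0$ such that, if $r\ge C\log N$ and $T\ge1$, every classical protocol for Problem 2.2 with $\epsilon=1/3$ has cost at least*
$$c\,(r/\log N)^{T/(T+2)}.$$
*This holds even if the amplitude is promised to be $0$ or $1$.*

These are proved in Sections 3.2 and 6, respectively.

**Corollary 3.4** (Dichotomy). *For $T=\lceil\log N\rceil$ and $\epsilon=1/3$, the classical communication complexity of Problem 2.2 lies between $\Omega(r/\log N)$ and $O((r+1)\log^3N)$. A family of closed groups has classical protocols of cost $\mathrm{poly}(T,1/\epsilon,\log N)$ if and only if its simple ranks are at most $\mathrm{polylog}(N)$.*

*Proof.* For this $T$ we have $(r/\log N)^{2/(T+2)}\le4$, since $r<N$. If $r<C\log N$, the lower bound says only that some communication is needed. The first claim now follows from Theorems 3.2 and 3.3. It gives one direction of the second claim, and Theorem 3.2 gives the other. ∎

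### 3.2 Technical tools

*Proof of Theorem 3.2.* Apply Theorem 3.1 with $\delta=\epsilon/(10T)$. Store vectors $a$ and $b$ within distance $\delta$ of $Vu$ and $Vv$, using $O(\log(M/\delta))$ bits per entry. Choose $b$ to be a unit vector whose squared magnitudes are multiples of $1/K$, where $K=\mathrm{poly}(M/\delta)$. A uniformly random entry of a list of $K$ indices then gives an exact length-square sample from $b$. For each gate, store the permutation of $P_g$ and its phases, rounded to within $\delta$.

Let $P$ be the product of the rounded monomial unitaries. Telescoping and $V^\dagger V=I$ give
$$|a^\dagger Pb-u^\dagger g_T\cdots g_1v|\le(2T+3)\delta\le\epsilon/2.$$

Sample $x$ with probability $|b_x|^2$. With $O(T)$ reads, find the index $y$ and phase $\omega$ such that $Pe_x=\omega e_y$. Put $Z=\omega\,\overline{a_y}/\overline{b_x}$. Then $\mathbb EZ=a^\dagger Pb$. Since $x\mapsto y$ is injective, $\mathbb E|Z|^2\le\|a\|^2\le2$. By Chebyshev's inequality, the mean of $O(1/\epsilon^2)$ samples suffices. ∎

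Taking medians of real and imaginary parts reduces the failure probability to $\beta$, at the cost of a factor $O(\log(1/\beta))$.

Call a matrix $B$ *$F$-admissible*, for $F\ge1$, if $\|B\|\le1$ and it is given as
$$B=\gamma g+A,\qquad g\in G,\quad|\gamma|\le1,\quad\|A\|_F\le F.$$

**Proposition 3.5** (Low-rank corrections). *For separately stored unit vectors $u,v$ and $F$-admissible matrices $B_1,\dots,B_T$, we can estimate $u^\dagger B_T\cdots B_1v$ to error $\epsilon$, with probability $2/3$, in $\mathrm{poly}(T,F,1/\epsilon)$ operations. The word length is $w=O((r+1)\log N\log(NTF/\epsilon))$, and the tables have size $2^{O(w)}$.*

*Proof.* Write $B_t=h_t+A_t$ with $h_t=\gamma_tg_t$, so that $\|A_t\|\le2$. During preprocessing, discard the singular values of $A_t$ below $\theta=\epsilon/(8T)$. Write the remainder as $X_tY_t^\dagger$, where $X_t$ has at most $F^2/\theta^2$ orthonormal columns and $\|Y_t\|\le2$. Store $g_t$ and the normalized columns of $X_t,Y_t$ as in Theorem 3.2, together with $\gamma_t$ and the column norms.

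Put $\tilde B_t=h_t+X_tY_t^\dagger$. Products of at most $T$ of these matrices have norm at most $(1+\theta)^T\le2$. Replacing every $B_t$ by $\tilde B_t$ therefore changes the amplitude by at most $\epsilon/4$.

Set $X_0=v$ and $Y_{T+1}=u$. Define a strictly lower triangular block matrix $\Lambda$, of order $n\le TF^2/\theta^2+2$, by
$$\Lambda_{ts}=Y_t^\dagger h_{t-1}\cdots h_{s+1}X_s\qquad(0\le s<t\le T+1).$$
Expanding $R=(I-\Lambda)^{-1}=\sum_j\Lambda^j$ as a sum over increasing sequences of indices gives
$$R_{ts}=Y_t^\dagger\tilde B_{t-1}\cdots\tilde B_{s+1}X_s\qquad(s<t).$$
The entry $R_{T+1,0}$ is the desired amplitude. Each of these blocks has norm at most $4$, so $\|R\|\le1+4(T+1)\le9T$.

Every entry of $\Lambda$ is a known scalar of modulus at most $2$ times an amplitude over $G$. Estimate each entry to error $\epsilon/(400T^2n)$, with failure probability $1/(3n^2)$. With probability $2/3$, the resulting matrix satisfies $\|\hat\Lambda-\Lambda\|\le\epsilon/(400T^2)$. The resolvent identity then gives
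$$\|(I-\hat\Lambda)^{-1}-R\|\le2\|R\|^2\,\|\hat\Lambda-\Lambda\|\le\epsilon/2.\qquad∎$$

## 4 Applying the framework to dequantizing quantum algorithms

The algorithms below are in the table model. The word length is $O((r+1)\log N)$ times the logarithm of the product of $N$ and the parameters appearing in the running time.

### 4.1 Hamiltonian simulation and matrix functions

**Problem 4.1.** Let $H=H_1+\dots+H_\tau$, where the $H_\ell$ are separately stored Hermitian matrices of norm at most one. For each $\ell$, assume that $iH_\ell\in\mathfrak g$ or $\|H_\ell\|_F\le F$. Let $f:[-\tau,\tau]\to\mathbb C$ be a known $L$-Lipschitz function with $|f|\le1$, where $L,F\ge1$. For stored unit vectors $u,v$, estimate $u^\dagger f(H)v$ to error $\epsilon$ with probability $2/3$.

**Corollary 4.2.** *Problem 4.1 can be solved in $\mathrm{poly}(\tau,L,F,1/\epsilon)$ operations.*

*Proof.* Extend $f$ by reflection to a $4\tau$-periodic function. By Jackson's theorem, it is within $\epsilon/3$ of a sum $\sum_{|j|\le n}c_je^{i\pi jx/(2\tau)}$ with $n=O(L\tau/\epsilon)$. This sum is bounded by $2$, so $|c_j|\le2$.

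Let $\Delta=\pi/(2\tau p)$ for an integer $p$. Trotter's formula approximates $e^{i\pi jH/(2\tau)}$ to error $O(n/p)$ by a product of $|j|p\tau$ factors $e^{\pm i\Delta H_\ell}$. For a suitable $p=O(n^2/\epsilon)$, these errors contribute at most $\epsilon/3$ in total. Each factor lies in $G$ or has the form $I+A$ with $\|A\|_F\le\Delta F$. Apply Proposition 3.5 to each $j$, with error $O(\epsilon/n)$ and failure probability $O(1/n)$. ∎

Hamiltonian simulation is the case $f(x)=e^{itx}$.

### 4.2 Singular value transformation

**Problem 4.3.** Let $U$ be a product of $T$ stored $F$-admissible unitaries. Let $\Pi$ be an orthogonal projector such that $R=2\Pi-I$ is also stored and $F$-admissible. Let $p$ be an even or odd polynomial of degree $d$, bounded by one on $[-1,1]$. For stored unit vectors $u,v$ in the range of $\Pi$, estimate $u^\dagger p^{(\mathrm{SV})}(\Pi U\Pi)v$ to error $\epsilon$ with probability $2/3$. Here $p^{(\mathrm{SV})}$ is the singular value transform of [GSLW19].

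**Corollary 4.4.** *Problem 4.3 can be solved in $\mathrm{poly}(d,T,F,1/\epsilon)$ operations.*

*Proof.* The transforms by the Chebyshev polynomials of degrees $2j$ and $2j+1$ are $\Pi(RU^\dagger RU)^j\Pi$ and $\Pi U(RU^\dagger RU)^j\Pi$, respectively [GSLW19]. The Chebyshev coefficients of $p$ have modulus at most $2$. Adjoints of admissible matrices are admissible, and we store them too. Apply Proposition 3.5 to each term, with error $O(\epsilon/d)$ and failure probability $O(1/d)$. ∎

### 4.3 Structured learning models

For the following groups, Corollary 3.4 determines the communication cost of Problem 2.2 up to polylogarithmic factors.

*Data-controlled gates.* Fix a closed unitary group $K$. The maps $|x\rangle|\psi\rangle\mapsto e^{i\theta_x}|\sigma(x)\rangle\,k_x|\psi\rangle$, with $\sigma$ a permutation and $k_x\in K$, form a group of simple rank $r(K)$. They include coherent memory lookups. The simple rank is zero for data-controlled Clifford circuits, and at most $n$ for data-controlled matchgate circuits on $n$ qubits.

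*Equivariant gates.* The unitaries commuting with a given unitary representation form a group $\prod_i\mathrm U(m_i)$, where the $m_i$ are the multiplicities of its irreducible constituents. Hence $r=\max_im_i-1$. Permutation symmetry on $n$ qubits gives $r=n$, so the classical cost is polynomial in $n$. Cyclic translation symmetry gives $r\ge2^n/n-1$, so the classical cost is exponential.

*Dynamical Lie algebras.* Let $G$ be the closed group generated by one-parameter groups $e^{itH_j}$. Taking the closure adds only central directions to the Lie algebra generated by the $iH_j$. The cost is thus governed by the largest simple ideal of that algebra, whatever its total dimension.

## 5 Constructing monomial dilations

### 5.1 An orbit with a small net

The following proposition is proved in Appendix A.

**Proposition 5.1.** *If $H\le\mathrm U(d)$ is finite modulo scalars, then some line in $\mathbb C^d$ has an $H$-orbit of size $2^{O(\log^2d)}$.*

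**Lemma 5.2.** *Let $S\le\mathrm U(d)$ be connected, compact, semisimple and irreducible, with $r(S)\le r$. The orbit of a highest-weight line has a $\delta$-net of size $2^{O(r\log d\log(d/\delta))}$.*

*Proof.* We may assume that $S$ is nontrivial. Let $D$ be the number of nonzero numerators in (1). Then $d\ge(1+\frac1{4r})^D\ge2^{D/(4r)}$, so the orbit has dimension $2D\le8r\log d$.

Give $S$ the bi-invariant metric induced by the Frobenius norm. Every element is conjugate to $\exp(2\pi i\sum_jt_jh_j)$, where $t_j\in[0,1]$ and the $h_j$ represent the simple coroots. There are at most $d$ of these. By the representation theory of $\mathfrak{sl}_2$, their eigenvalues have modulus less than $d$. Hence $S$ has diameter at most $2\pi d^3$.

Let $\ell$ be the line, and let $\mathfrak m$ be the orthogonal complement of the Lie algebra of its stabilizer. In the quotient metric, the geodesics from $\ell$ are $t\mapsto e^{tY}\ell$ with $Y\in\mathfrak m$. So every point of the orbit is $e^Y\ell$ for some $Y\in\mathfrak m$ with $\|Y\|_F\le2\pi d^3$. The map $Y\mapsto e^Y\ell$ is $1$-Lipschitz for our distance on lines. This ball in $\mathfrak m$ has a $\delta$-net of size at most $(1+4\pi d^3/\delta)^{2D}$. ∎

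**Lemma 5.3.** *For every closed $G\le\mathrm U(d)$ with $r(G)\le r$, some orbit of lines has a $\delta$-net of size*
$$2^{O(\log^2d+r\log d\log(d/\delta))}.$$
*If $r=0$, some orbit has size $2^{O(\log^2d)}$.*

*Proof.* The group $G$ permutes the isotypic components of its identity component $G^\circ$. The stabilizer of one component $E$ has index at most $d$. Let $H$ be the image of this stabilizer in $\mathrm U(E)$.

Write $E=W\otimes W'$, where $G^\circ$ acts irreducibly on $W$ and trivially on $W'$. The center of $G^\circ$ acts by scalars. Let $S\le H$ be the image of the semisimple part of $G^\circ$. It is irreducible on $W$. It has $t\le\log d$ simple factors, because each contributes a tensor factor of $W$ of dimension at least two.

Let $C$ be the centralizer of $S$ in $H$. Conjugation maps $H$ to the outer automorphism group of the Lie algebra of $S$, with kernel $SC$. Each connected Dynkin diagram has at most six automorphisms, so
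$$|H:SC|\le6^t\,t!=2^{O(\log^2d)}.$$
By Schur's lemma, $C$ acts only on $W'$. It is compact and its Lie algebra consists of scalars, so it is finite modulo scalars.

Choose $\ell'\subseteq W'$ by Proposition 5.1, and let $\ell_0\subseteq W$ be a highest-weight line. The $G$-orbit of $\ell_0\otimes\ell'$ is a union of $2^{O(\log^2d)}$ isometric copies of $S\ell_0$. Apply Lemma 5.2 to each copy. If $r=0$, each copy is a single point. ∎

### 5.2 Proof of Theorem 3.1

We can treat the irreducible constituents of $\mathbb C^N$ separately and take direct sums. So assume that $G$ is irreducible on $\mathbb C^d$, with $d\le N$.

Let $\eta=\delta/(10d)$. Let $X$ be an $\eta$-net of *minimum cardinality* in the orbit from Lemma 5.3. If $r=0$, take instead $\eta=0$ and let $X$ be the whole orbit.

We use the matching argument from the classical construction of Haar measure [MS86, Chapter 1]. For $g\in G$, the set $g^{-1}X$ is also an $\eta$-net. Join a point of $X$ to a point of $g^{-1}X$ when their closed $\eta$-balls in the orbit meet. If $A\subseteq X$ has neighborhood $B$, then $(X\setminus A)\cup B$ is again a net. Minimality gives $|B|\ge|A|$, so Hall's theorem provides a perfect matching.

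Represent the lines of $X$ by unit vectors. The matching gives a permutation $\sigma$ of $X$ and phases $\omega_x$ with
$$\|g^{-1}x-\omega_x\sigma(x)\|\le2\eta\qquad(x\in X).$$
Define
$$(V_0v)_x=\sqrt{d/|X|}\;x^\dagger v,\qquad (P_gz)_x=\overline{\omega_x}\,z_{\sigma(x)}.$$
Summing squared row norms shows that $\|V_0\|_F=\sqrt d$ and $\|P_gV_0-V_0g\|_F\le2\eta\sqrt d$.

Let $\Gamma=V_0^\dagger V_0$. Since $P_g$ is unitary, $\|g^\dagger\Gamma g-\Gamma\|\le4\eta d$. The Haar average of $g^\dagger\Gamma g$ is $I$, by Schur's lemma and $\operatorname{Tr}\Gamma=d$. Thus $\|\Gamma-I\|\le4\eta d<1$.

The matrix $V=V_0\Gamma^{-1/2}$ is an isometry, and $\|V-V_0\|=\|I-\Gamma^{1/2}\|\le4\eta d$. Therefore
$$\|P_gV-Vg\|\le2\eta\sqrt d+8\eta d\le10\eta d\le\delta.$$
The error is zero when $r=0$. Lemma 5.3 gives the bound on $M$. ∎

## 6 A lower bound for all classical representations

### 6.1 Products of orthogonal matrices

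Let $\mu$ denote Haar probability measure on $\mathrm O(m)$ and on its powers, with $m\ge3$. Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. It is an absolutely irreducible representation, equivalent to the traceless symmetric tensors in $(\mathbb R^m)^{\otimes k}$. Its dimension $d_k$ satisfies
$$\binom{m+k-2}{k}\le d_k\le\binom{m+k-1}{k}.$$
For a set $A\subseteq\mathrm O(m)$ of positive measure, let $E_k(A)$ be the average over $U\in A$ of the action of $U$ on $\mathcal H_k$.

**Lemma 6.1.** *If $\mu(A)\ge e^{-c}$ and $k\ge1$, then*
$$\|E_k(A)\|\le\min\Big\{1,\ \big(\mu(A)d_k\big)^{-1/2},\ \big(8e\max(c,k)/m\big)^{k/2}\Big\}.$$

*Proof.* The first bound is immediate. Fix unit traceless symmetric tensors $f,h$, and put $\phi(U)=\langle f,U^{\otimes k}h\rangle$. By Hölder's inequality,
$$|\mathbb E_{U\in A}\phi(U)|\le\mu(A)^{-1/q}\|\phi\|_q.\tag{2}$$
Schur orthogonality gives $\|\phi\|_2=d_k^{-1/2}$, which proves the second bound.

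For the third, let $\Gamma$ be an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. In its polar decomposition $\Gamma=UQ$, the factor $U$ is Haar distributed and independent of $Q\succeq0$. The law of $Q$ is invariant under orthogonal conjugation. Hence the compression of $\mathbb EQ^{\otimes k}$ to $\mathcal H_k$ is a scalar $a_k$, and
$$\mathbb E\big[\langle f,\Gamma^{\otimes k}h\rangle\mid U\big]=a_k\phi(U).$$

For $z=(e_1+ie_2)/\sqrt2$, the tensor $z^{\otimes k}$ is traceless. Thus
$$a_k=\mathbb E(z^\dagger Qz)^k\ge(\mathbb E\operatorname{Tr}Q/m)^k.$$
We have $\mathbb E\operatorname{Tr}Q^2=m$ and $\mathbb E\operatorname{Tr}Q^4=2m+1$. Hölder's inequality gives $\mathbb E\operatorname{Tr}Q\ge m/\sqrt3$, so $a_k\ge2^{-k}$.

By Wick's formula, $\mathbb E\langle f,\Gamma^{\otimes k}h\rangle^2=k!/m^k$. Indeed, any pairing within one factor takes a trace of $f$ and vanishes, and each of the remaining $k!$ pairings contributes $m^{-k}$. Gaussian hypercontractivity says that $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for polynomials of degree $k$ and $q\ge2$ [OD14]. Conditional expectation contracts $L^q$, so
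$$\|\phi\|_q\le2^kq^{k/2}(k!/m^k)^{1/2}\le(4qk/m)^{k/2}.$$
Take $q=2\max(c,k)/k$ in (2). Then $\mu(A)^{-1/q}\le e^{k/2}$, and the third bound follows. ∎

Define distributions $\mu_\pm$ on $\mathrm O(m)^n$ as follows. Draw $U_1,\dots,U_{n-1}$ independently from $\mu$. Draw $W$ uniformly subject to $We_1=\pm e_1$, and choose $U_n$ so that $U_n\cdots U_1=W$.

**Lemma 6.2.** *There are constants $\eta,m_0>0$ such that the following holds for $m\ge m_0$, $n\ge3$ and $c=\eta m^{1-2/n}$. Every measurable product set $R=A_1\times\dots\times A_n$ with $\mu(R)\ge e^{-c}$ satisfies $\mu_\pm(R)\ge\frac45\mu(R)$.*

*Proof.* Draw each $U_t$ independently and uniformly from $A_t$. The density of $U_n\cdots U_1$ is a convolution of bounded functions, so it is continuous. Its average over $\{W:We_1=x\}$ is a continuous density $p(x)$ for $U_n\cdots U_1e_1$, relative to the uniform probability measure on the sphere. By the definition of convolution,
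$$\mu_\pm(R)=\mu(R)\,p(\pm e_1).$$

Let $Z_x\in\mathcal H_k$ represent evaluation at $x$, so that $\|Z_x\|^2=d_k$. The degree-$k$ component of $p$ is $p_k(x)=\langle Z_x,E_k(A_n)\cdots E_k(A_1)Z_{e_1}\rangle$. Hence
$$\sup_x|p_k(x)|\le\rho_k:=d_k\prod_t\|E_k(A_t)\|.$$
It suffices to prove $\sum_{k\ge1}\rho_k\le1/5$. The expansion then converges uniformly to $p$, and $p_0=1$.

Fix a small constant $\beta>0$ and put $\eta=\beta/2$, so that $c\le\beta m/2$. We apply Lemma 6.1 in three ranges.

For $k\le c$, the bound $d_k\le m^k$ gives $\rho_k\le(8e\eta)^{nk/2}\le20^{-k}$.

For $c<k<\beta m$, use $d_k\le(2em/k)^k$ and three of the $n$ factors:
$$\rho_k\le\Big(\frac{2em}{k}\Big(\frac{8ek}{m}\Big)^{3/2}\Big)^k\le\big(2e(8e)^{3/2}\sqrt\beta\big)^k\le20^{-k}.$$

For $k\ge k_0:=\lceil\beta m\rceil$, the second bound of Lemma 6.1 on three factors gives $\rho_k\le e^{c/2}d_k^{-1/2}$. Put $b_k=\binom{m+k-2}{k}$. For large $m$, we have $b_{k_0}\ge2^{k_0}$ and
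$$\frac{b_{k+1}}{b_k}=1+\frac{m-2}{k+1}\ge(1+1/k)^4.$$
Thus $d_k\ge2^{k_0}(k/k_0)^4$. This range contributes at most $2k_0e^{k_0/4}2^{-k_0/2}$, which is below $1/10$ for large $m$.

The total is at most $1/19+1/10<1/5$. ∎

**Proposition 6.3.** *Let $n\ge3$ parties hold $U_1,\dots,U_n\in\mathrm O(m)$, with $m$ sufficiently large, under the promise $U_n\cdots U_1e_1=\pm e_1$. Determining the sign with probability $2/3$ requires $\Omega(m^{1-2/n})$ bits.*

*Proof.* Fix the randomness so that the error under $(\mu_++\mu_-)/2$ is at most $1/3$. A deterministic protocol of cost $B$ partitions the inputs into at most $2^B$ product sets, with constant output on each.

Suppose that $2^B\le e^c/10$. The sets of $\mu$-measure below $e^{-c}$ then have total $\mu$-measure at most $1/10$. By Lemma 6.2, the error is at least
$$\frac12\sum_R\min\{\mu_+(R),\mu_-(R)\}\ge\frac12\cdot\frac45\cdot\frac9{10}>\frac13.$$
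This contradiction shows that $B=\Omega(c)$. ∎

### 6.2 Proof of Theorem 3.3

**Lemma 6.4.** *If $r\ge60\log N$, there are integers $m\ge r/(5\log N)$ and $s\ge1$, a continuous homomorphism $\psi:\mathrm O(m)\to G$, and a unit vector $\xi$ such that*
$$\xi^\dagger\psi(U)\xi=\Big(\frac{1+U_{11}}2\Big)^s\qquad\text{for all }U\in\mathrm O(m).$$

*Proof.* A compact simple Lie algebra of rank $r>8$ is $\mathfrak{su}(r+1)$, $\mathfrak{so}(2r+1)$, $\mathfrak{sp}(r)$ or $\mathfrak{so}(2r)$. Each contains $\mathfrak{su}(r)$. Since $\mathrm{SU}(r)$ is simply connected, there is a nontrivial homomorphism $\pi:\mathrm{SU}(r)\to G$.

Choose a nontrivial irreducible constituent, with highest weight $\lambda_1\ge\dots\ge\lambda_r$. Subtract a constant so that $\lambda_{\lceil r/2\rceil}=0$, and put $s=\sum_i|\lambda_i|\ge1$. For each $i$, at least $r/2$ indices $j$ satisfy $|\lambda_i-\lambda_j|\ge|\lambda_i|$. Formula (1) gives
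$$N^2\ge\prod_{i,j}\Big(1+\frac{|\lambda_i-\lambda_j|}{r}\Big)\ge\prod_i\Big(1+\frac{|\lambda_i|}r\Big)^{r/2}\ge\Big(1+\frac sr\Big)^{r/2}.$$
Since $r>4\log N$, this forces $s<r$. Then $1+s/r\ge2^{s/r}$, so $s\le4\log N$.

Let $a$ be the sum of the positive $\lambda_i$, and let $b=s-a$. The constituent occurs in $(\mathbb C^r)^{\otimes a}\otimes(\overline{\mathbb C^r})^{\otimes b}$. There its unit highest-weight vector $\xi$ is a tensor product of wedges $e_1\wedge\dots\wedge e_j$ and $\bar e_j\wedge\dots\wedge\bar e_r$. These involve only the subspace $J=\operatorname{span}\{e_i:\lambda_i\ne0\}$, which has dimension at most $s$. Consequently, if $W\in\mathrm{SU}(r)$ compresses to $zI$ on $J$, with $z$ real, then $\xi^\dagger\pi(W)\xi=z^s$.

Let $m=\lfloor r/s\rfloor-2\ge r/(5\log N)$. For $U\in\mathrm O(m)$, put $\hat U=U\oplus1\oplus\det U\in\mathrm{SO}(m+2)$. The unit vector $y=(e_1\oplus1\oplus0)/\sqrt2$ satisfies $y^\dagger\hat Uy=(1+U_{11})/2$.

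Place $s$ orthogonal copies of $\mathbb C^{m+2}$ in $\mathbb C^r$ so that the span of the copies of $y$ contains $J$. Let $W(U)$ act as $\hat U$ on each copy and as the identity on their complement. Then $\psi(U)=\pi(W(U))$ has the required property. ∎

To prove Theorem 3.3, take an instance of Proposition 6.3 with $n=T+2$. The parties locally form
$$v=\psi(U_1)\xi,\qquad g_t=\psi(U_{t+1}),\qquad u=\psi(U_{T+2})^\dagger\xi.$$
The amplitude is $\xi^\dagger\psi(U_{T+2}\cdots U_1)\xi$. It equals $1$ when the sign is positive and $0$ when it is negative. Estimating it to error $1/3$ therefore costs $\Omega(m^{T/(T+2)})$ bits. A sufficiently large constant $C$ ensures that Lemma 6.4 and Proposition 6.3 apply. ∎

## References

[AGL23] S. Arunachalam, U. Girish, and N. Lifshitz. One clean qubit suffices for quantum communication advantage. Preprint, 2023.

[Asc00] M. Aschbacher. *Finite Group Theory*, 2nd edition. Cambridge University Press, 2000.

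[BS21] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.

[BT24] A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. SODA 2024, arXiv:2303.01492.

[CGL+20] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. STOC 2020, arXiv:1910.06151. Numbering follows the original preprint.

[CHKO26] S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. 2026, arXiv:2610.42069.

[Col08] M. J. Collins. Bounds for finite primitive complex linear groups. *Journal of Algebra* 319, 2008.

[EKLM24] D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer. Product mixing in compact Lie groups. STOC 2024.

[FH91] W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

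[GL24] A. Grønlund and K. G. Larsen. An exponential separation between quantum and quantum-inspired classical algorithms for linear systems. 2024, arXiv:2411.02087.

[Got98] D. Gottesman. The Heisenberg representation of quantum computers. 1998, arXiv:quant-ph/9807006.

[Gre20] B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Mathematical Journal* 169, 2020.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019, arXiv:1806.01838.

[KR11] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.

[LS74] V. Landazuri and G. M. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *Journal of Algebra* 32, 1974.

[MP81] M. B. Marcus and G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press, 1981.

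[MS25] N. S. Mande and C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. *Quantum* 9, 2025.

[MS86] V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[SBOK06] R. Somma, H. Barnum, G. Ortiz, and E. Knill. Efficient solvability of Hamiltonians and limits on the power of some quantum computational models. *Physical Review Letters* 97, 2006.

[Sta14] D. Stahlke. Quantum interference as a resource for quantum speedup. *Physical Review A* 90, 2014, arXiv:1305.2186.

[Ste62] R. Steinberg. Generators for simple groups. *Canadian Journal of Mathematics* 14, 1962.

[Tan19] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019, arXiv:1807.04271.

[Van11] M. Van den Nest. Simulating quantum computers with probabilistic methods. *Quantum Information and Computation* 11, 2011.

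[Wei84] B. Weisfeiler. Post-classification version of Jordan's theorem on finite linear groups. *Proceedings of the National Academy of Sciences* 81, 1984.

## A Short orbits of finite groups

A finite group $L$ is *quasisimple* if it is perfect and $L/Z(L)$ is simple. We use the following results.

1. With finitely many exceptions, every nonabelian finite simple group is alternating or of Lie type. This is the classification theorem.
2. With finitely many exceptions, a simple group of Lie type of rank $\ell$ over $\mathbb F_q$ has order $q^{O(\ell^2)}$ and is generated by two elements [Ste62]. Its nontrivial complex projective representations have degree $q^{\Omega(\ell)}$ [LS74].
3. The generalized Fitting subgroup of a finite group $H$ is $F^*=FL_1\cdots L_t$. Here $F$ is the largest nilpotent normal subgroup, and the $L_j$ are the subnormal quasisimple subgroups. These factors commute pairwise, $H$ permutes the $L_j$, and $C_H(F^*)=Z(F^*)$. Also, $\operatorname{Aut}(L)$ embeds in $\operatorname{Aut}(L/Z(L))$ for quasisimple $L$ [Asc00].

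**Lemma A.1.** *Let $L\le\mathrm U(d)$ be finite, quasisimple and irreducible, and let $S=L/Z(L)$. Some subgroup $K$ with $Z(L)\le K\le L$ fixes a line and satisfies*
$$\frac{|\operatorname{Aut}S|}{|K/Z(L)|}\le2^{O(\log^2d)}.$$

*Proof.* Since $d\ge2$, any finite list of groups $S$ is handled by $K=Z(L)$. The same choice handles groups of Lie type, because
$$\log|\operatorname{Aut}S|\le2\log|S|=O(\ell^2\log q)=O(\log^2d).$$
It remains to treat $S=A_m$ with $m\ge10$. Then $|\operatorname{Aut}S|=m!$, and $L$ is $A_m$ or its double cover.

In the double cover, the Klein four-groups on disjoint sets of four letters lift to commuting quaternion groups. These generate an extraspecial group on which the central involution acts as $-I$. Hence $d\ge2^{\lfloor m/4\rfloor}$ and $\log m!=O(\log^2d)$. Again $K=Z(L)$ suffices.

Now let $L=A_m$. The representation is a constituent of the irreducible representation of $S_m$ associated with a partition $\lambda$, whose dimension satisfies $f^\lambda\le2d$. Transposing $\lambda$ does not change the restriction to $A_m$. So assume that its first row is at least as long as its first column, and put $k=m-\lambda_1$.

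We claim that $f^\lambda\ge2^{k/4}$. Suppose that the diagram has $D$ nonempty antidiagonals, of sizes $a_1,\dots,a_D$. Filling them in turn, in any order within each, produces standard tableaux. Therefore
$$f^\lambda\ge\prod_ta_t!\ge2^{m-D}.$$
Let $(i,j)$ lie on the last antidiagonal. If $i=1$ or $j=1$, then $D\le\lambda_1$. Otherwise $D=i+j-1\le\frac34ij\le\frac34m$. In both cases $m-D\ge k/4$, which proves the claim.

By Young's rule, the representation of $S_m$ has a nonzero vector fixed by $S_{\lambda_1}$. If it splits on $A_m$, its two constituents are conjugate under $S_m$. In either case, our constituent has a nonzero vector fixed by a conjugate $K$ of $A_{\lambda_1}$. Finally, $m!/|K|\le2m^k$, while $k\le4\log(2d)$ and $m\le d+1$. The last inequality is the standard bound on the minimal degree of $A_m$. ∎

*Proof of Proposition 5.1.* Replacing $H$ by $(\mathrm U(1)H)\cap\mathrm{SU}(d)$ makes it finite without changing its action on lines. We prove a bound $2^{C\log^2d}$ by induction on $d$, for a sufficiently large constant $C\ge1$. The case $d=1$ is trivial, and we may assume that $H$ is irreducible.

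Suppose that a normal subgroup has $n\ge2$ isotypic components. By Clifford's theorem, $H$ permutes them transitively. Applying induction to the stabilizer of one component gives an orbit of size at most
$$n\,2^{C\log^2(d/n)}\le2^{C\log^2d}.$$

We may therefore assume that every normal subgroup acts isotypically. In particular, every abelian normal subgroup lies in the group $Z$ of scalars in $H$. Thus $C_H(F^*)=Z$, and $H/Z$ acts faithfully on $F^*$ by conjugation.

As a representation of $F^*$, the space $\mathbb C^d$ is a multiple of $W_0\otimes W_1\otimes\dots\otimes W_t$. Here $W_0$ is irreducible for $F$, and $W_j$ is faithful and irreducible for $L_j$. Writing $d_j=\dim W_j$, we have $\prod_jd_j\le d$ and $t\le\log d$.

We first bound the action of $H$ on $F$. If $F$ had nilpotency class $c\ge3$, the term $\gamma_{c-1}(F)$ of its lower central series would be abelian, since $2c-2>c$. It would then be scalar, which would force $\gamma_c(F)=1$. So $F$ has class at most two, and $[F,F]\le Z(F)=Z$.

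Every $x\in F\setminus Z$ is consequently conjugate in $F$ to a different scalar multiple of itself, and has trace zero on $W_0$. Character orthogonality gives $|F/Z|=d_0^2$. Hence $F$ is generated by $Z$ and at most $2\log d_0$ further elements.

For each such generator $x$, conjugation by $H$ fixes the scalar $x^{d_0^2}$. There are $d_0^2$ choices for the coset of the image of $x$, and at most $d_0^2$ choices within that coset. Thus $H$ induces at most $2^{8\log^2d_0}$ automorphisms of $F$. With $S_j=L_j/Z(L_j)$, it follows that
$$|H/Z|\le2^{8\log^2d}\;t!\prod_{j=1}^t|\operatorname{Aut}S_j|.$$

Choose $K_j\le L_j$ by Lemma A.1, and put $K=ZK_1\cdots K_t$. This group fixes the tensor product of the lines fixed by the $K_j$ with any line of $W_0$. Since $ZL_1\cdots L_t/Z\cong\prod_jS_j$, we have $|K/Z|=\prod_j|K_j/Z(L_j)|$. The orbit of the fixed line has size at most $|H:K|$, and
$$\log|H:K|\le8\log^2d+\log t!+O\Big(\sum_{j=1}^t\log^2d_j\Big)=O(\log^2d).$$
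This bound does not involve $C$, so choosing $C$ large enough completes the induction. ∎
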